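\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Short Proofs for the Last Success Problem with Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the last success problem, one watches independent Bernoulli trials and tries to stop at the final success. Yoshinaga and Kawase~\cite{YK24} proved that, with one sample of each trial and no other knowledge of the distributions, a deterministic policy wins with probability at least $1/4$ whenever the odds sum to at least $(\sqrt3-1)/2$. Their proof relates the probabilities of sixteen configurations. We prove their theorem, including its bound for smaller sums of odds, by a single telescoping sum. We also give a short proof of their theorem for $m$ samples per trial, with a smaller error term. In particular, if the odds sum to at least $1$, a deterministic policy wins with probability at least $1/e-1/(2\sqrt m)$, where their bound was $1/e-O(m^{-1/4})$.
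\end{abstract}

\section{Introduction}
Suppose that you are climbing a mountain trail that passes several springs, any of which may be dry. Water is heavy, so you would like to fill your bottle at the last running spring, but you learn the state of a spring only on reaching it. This is an instance of the \emph{last success problem}: independent trials with success probabilities $p_1,\dots,p_n$ are revealed in order, and one \emph{wins} by stopping at the last success.

When the $p_i$ are known, the problem is solved by the odds theorem of Bruss~\cite{B00}. The optimal policy wins with probability at least $1/e$ provided that the \emph{odds} $p_i/(1-p_i)$ sum to at least one~\cite{B03}. A hiker, however, is more likely to have a few reports from earlier trips than a table of probabilities. Yoshinaga and Kawase~\cite{YK24} therefore studied the model in which a policy is given only $m$ independent samples of each trial. For $m=1$, the following barrier is known. We quote it for context and do not use it.

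\begin{thm}[Nuti and Vondr\'ak~\cite{NV23}]
With one sample per trial, every policy, randomized or not, has worst-case winning probability at most $1/4$. This remains true over the instances in which a success is certain.
\end{thm}

The main theorem of~\cite{YK24} is that a deterministic policy, called \emph{after the second last success (ASLS)}, reaches this barrier once the odds sum to at least $(\sqrt3-1)/2$. The proof there, which is the only one we know of, sorts the relative positions of the last two sampled successes and the last two actual successes into sixteen cases. It then relates their probabilities through symmetries, a swapping argument, and several explicit summations.

\paragraph*{Our Contributions}
We give a short proof of the full ASLS theorem (Theorem~\ref{thm:single}). Let $b_k$ and $c_k$ be the probabilities of exactly one success and of at most one success after trial $k$. The policy wins with probability $b_0c_0+\sum_k p_kb_k^2$, and $4p_kb_k^2$ is at least the $k$th increment of $b_k^2+c_k^2$. Adding up the increments proves the theorem. No configurations are classified, and trials with $p_i=1$ need no limiting argument.

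We also reprove the multiple sample theorem of~\cite{YK24}, which says that $m$ samples suffice to come within $O(m^{-1/4})$ of the worst-case guarantee for known distributions. The original proof uses a martingale together with the inequalities of Doob and Hoeffding. Ours replaces these by the mean and variance of one uniform order statistic, and it reduces the error to $1/(2\sqrt m)$ (Theorem~\ref{thm:multi}). Both policies are due to Yoshinaga and Kawase, except that we remove a safety margin from the second.

\subsection{Related work}
For known distributions, the last success problem goes back to Hill and Krengel~\cite{HK92}. A closely related task is to stop at the maximum of independent real random variables. For that task, Esfandiari et al.~\cite{EHLM20} obtain the winning probability $1/e$ by placing a threshold at the $1/e$-quantile of the maximum. The policy in Section~\ref{sec:multi} can be viewed as an empirical version of this rule.

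Azar et al.~\cite{AKW14} initiated the study of prophet inequalities from samples, and Rubinstein et al.~\cite{RWW20} showed that one sample already gives the optimal ratio $1/2$. For stopping at the maximum, Nuti and Vondr\'ak~\cite{NV23} obtain probability $1/4$ from one sample by a short symmetry argument. That argument does not give the ASLS theorem: translated to Bernoulli trials, it concerns a different, randomized policy and counts a sequence without successes as a win (see~\cite[Section~3.3]{YK24}).

More recently, Harada et al.~\cite{HKS25} used the ASLS theorem as a baseline for repeated optimal stopping. Paindaveine~\cite{P26}, following Bruss and Louchard~\cite{BL09}, studied identical trials whose common success probability must be learned without advance samples.

\section{Preliminaries}
\subsection{Model}
An instance consists of independent Bernoulli variables $X_1,\dots,X_n$ with $\Pr[X_i=1]=p_i\in[0,1]$. A policy does not know the $p_i$. It first receives $m$ \emph{sample sequences}, which are copies of $(X_1,\dots,X_n)$ independent of each other and of the actual sequence. It then sees $X_1,X_2,\dots$ in turn and may stop once, at the current trial. It wins if it stops at an index $i$ with $X_i=1$ and $X_j=0$ for all $j>i$.

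Write $r_i=p_i/(1-p_i)$, with $r_i=\infty$ if $p_i=1$, and let $S=\sum_{i=1}^n r_i$. As in~\cite{YK24}, for $R\in[0,\infty]$ the \emph{$(m,R)$-last success problem} consists of all instances with $m$ sample sequences and $S\ge R$.

\subsection{Basic observation}
For $0\le k\le n$, let $a_k$, $b_k$, and $c_k=a_k+b_k$ be the probabilities that $X_{k+1},\dots,X_n$ contain no success, exactly one success, and at most one success, respectively. Thus $a_n=c_n=1$ and $b_n=0$. Stopping at the first success after index $k$ wins with probability exactly $b_k$. Conditioning on $X_k$ gives, for $1\le k\le n$,
\begin{equation}\label{eq:rec}
a_{k-1}=a_k-p_ka_k,\qquad
b_{k-1}=b_k+p_k(a_k-b_k),\qquad
c_{k-1}=c_k-p_kb_k.
\end{equation}
If $a_k>0$, then trial $i>k$ is the only success after $k$ with probability $a_kr_i$, and so
\begin{equation}\label{eq:odds}
b_k=a_k\sum_{i>k}r_i.
\end{equation}

\section{Single sample model}
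Let $m=1$. If the second last success of the sample sequence is at index $k$, the ASLS policy stops at the first actual success after index $k$. If the sample sequence has at most one success, the policy stops at the first actual success.

\subsection{Telescoping the winning probability}
\begin{thm}[Yoshinaga and Kawase {\cite[Theorem~4]{YK24}}]\label{thm:single}
On every instance of the $(1,R)$-last success problem, the probability $W$ that the ASLS policy wins satisfies
\[
W\ge
\begin{cases}
\dfrac14 & \text{if } R\ge\dfrac{\sqrt3-1}{2},\\[3mm]
\dfrac{R(4+3R)}{4(1+R)^2} & \text{if } 0\le R\le\dfrac{\sqrt3-1}{2}.
\end{cases}
\]
\end{thm}

\begin{proof}
The sample sequence has its second last success at index $k$ with probability $p_kb_k$, and then the policy wins with probability $b_k$. It has at most one success with probability $c_0$, and then the policy wins with probability $b_0$. Hence
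\[
W=b_0c_0+\sum_{k=1}^n p_kb_k^2.
\]
Square the last two identities in~\eqref{eq:rec}, add them, and drop the nonnegative terms in $p_k^2$:
\begin{equation}\label{eq:step}
b_{k-1}^2+c_{k-1}^2
\ \ge\ b_k^2+c_k^2+2p_kb_k(a_k-b_k-c_k)
\ =\ b_k^2+c_k^2-4p_kb_k^2.
\end{equation}
Summing over $k$ and using $b_n^2+c_n^2=1$, we get
\begin{equation}\label{eq:main}
4W\ge 1-b_0^2-c_0^2+4b_0c_0.
\end{equation}
By~\eqref{eq:odds}, we have $b_0=xc_0$ with $x=S/(1+S)$. (If $S=\infty$, then $a_0=0$ and we take $x=1$.) Since $0\le c_0\le1$, inequality~\eqref{eq:main} gives
\[
4W\ \ge\ (1-c_0^2)+c_0^2\cdot x(4-x)\ \ge\ \min\{1,\,x(4-x)\}.
\]
Finally, $x(4-x)=\frac{S(4+3S)}{(1+S)^2}$ increases with $x\in[0,1]$, hence with $S$, and it equals $1$ at $S=(\sqrt3-1)/2$. As $S\ge R$, both bounds follow.
\end{proof}

\subsection{Remarks on the proof}
The quantity $b_k^2+c_k^2$ is suggested by the Poisson limit. If the number of remaining successes is Poisson with mean $t$, then $b=te^{-t}$ and $c=(1+t)e^{-t}$, so that $\frac{d}{dt}(b^2+c^2)=-4b^2$. Inequality~\eqref{eq:step} says that, by convexity, discrete steps can only help the policy.

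For finite $S$, the right-hand side of~\eqref{eq:main} equals $1+a_0^2(2S^2+2S-1)$. This is the same bound that Yoshinaga and Kawase reach at the end of their case analysis. The terms that we dropped add up to
\[
\sum_{k=1}^n p_k^2\bigl((a_k-b_k)^2+b_k^2\bigr),
\]
and their use of the AM--GM inequality corresponds to the first square. For finite $R$ and $p_1=\dots=p_n=R/(n+R)$, we have $S=R$ and this sum is at most $2R^2/n$. Hence $4W\to1+e^{-2R}(2R^2+2R-1)$ as $n\to\infty$. In particular, the ASLS policy does not guarantee $1/4$ for any $R<(\sqrt3-1)/2$.

\section{Multiple sample model}\label{sec:multi}
Define $\OPT(R)=Re^{-R}$ for $R\le1$ and $\OPT(R)=1/e$ for $R\ge1$. This nondecreasing function is the best worst-case guarantee when the $p_i$ are known~\cite{B00,B03}, although we need only its definition.

Let $L_j$ be the index of the last success in the $j$th sample sequence, with $L_j=0$ if there is none. Put $\ell=\lceil m/e\rceil$, and let $\tau$ be the $\ell$th smallest of $L_1,\dots,L_m$. The \emph{quantile policy} stops at the first actual success whose index is at least $\tau$. It is the deterministic policy of~\cite[Section~4]{YK24} with the level $1/e+\epsilon$ replaced by $1/e$. The following theorem implies~\cite[Theorem~6]{YK24}.

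\begin{thm}\label{thm:multi}
For every $m\ge1$ and every instance of the $(m,R)$-last success problem, the quantile policy wins with probability at least $\OPT(R)-\frac{1}{2\sqrt m}$.
\end{thm}

Since $\Pr[L_j\le k]=a_k$, the quantile function of $L_j$ is
\[
\kappa(u)=\min\bigl\{k\in\{0,\dots,n\}\mid a_k\ge u\bigr\}\qquad(0<u<1).
\]
We first bound the loss from using a quantile other than $1/e$. The computation adapts the threshold estimate in~\cite[Section~4]{YK24}. It allows errors on both sides of $1/e$, which is why no margin is needed.

\begin{lemma}\label{lem:quantile}
For $0<u<1$, stopping at the first success whose index is at least $\kappa(u)$ wins with probability at least $\OPT(S)-|u-1/e|$.
\end{lemma}

\begin{proof}
Let $k=\kappa(u)$. Note that $u\ge\OPT(S)-|u-1/e|$, so a winning probability of at least $u$ is always enough. We have $a_k\ge u>0$ and
\begin{equation}\label{eq:exp}
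a_k=\prod_{i>k}\frac1{1+r_i}\ge\exp\Bigl(-\sum_{i>k}r_i\Bigr).
\end{equation}
If $k=0$, the winning probability is $b_0=a_0S$. This is at least $Se^{-S}=\OPT(S)$ when $S\le1$, and at least $u$ when $S\ge1$.

If $k\ge1$, then $a_{k-1}<u$. Put $t=1+\ln a_k\le1$. By~\eqref{eq:rec}, \eqref{eq:odds}, and~\eqref{eq:exp}, the winning probability is
\[
b_{k-1}=(a_k-a_{k-1})+a_{k-1}\sum_{i>k}r_i\ \ge\ a_k-ta_{k-1}.
\]
For $t\le0$, this is at least $a_k\ge u$. For $0<t\le1$, we use $a_k=e^t/e\ge(1+t)/e$ to obtain $b_{k-1}\ge 1/e-t(u-1/e)\ge1/e-|u-1/e|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
Let $U_1,\dots,U_m$ be independent and uniform on $(0,1)$, and let $V$ be the $\ell$th smallest of them. Since $\kappa(U_j)\le k$ if and only if $U_j\le a_k$, the variables $\kappa(U_j)$ have the same joint distribution as the $L_j$. As $\kappa$ is nondecreasing, $\tau$ has the same distribution as $\kappa(V)$. Moreover, $\tau$ is independent of the actual sequence. By Lemma~\ref{lem:quantile} and $S\ge R$, the policy therefore wins with probability at least $\OPT(R)-\mathbb E|V-1/e|$.

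The order statistic $V$ has the beta distribution with parameters $\ell$ and $m+1-\ell$. Its mean is $\mu=\ell/(m+1)$ and its variance is $\mu(1-\mu)/(m+2)$ (see, e.g.,~\cite{DN03}). Since $|\ell-(m+1)/e|\le1-1/e<1/\sqrt2$, we have
\[
\mathbb E\bigl[(V-1/e)^2\bigr]
\le\frac1{4(m+2)}+\frac1{2(m+1)^2}
\le\frac1{4(m+2)}+\frac1{2m(m+2)}
=\frac1{4m}.
\]
The Cauchy--Schwarz inequality now gives $\mathbb E|V-1/e|\le1/(2\sqrt m)$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AKW14}
P.~D. Azar, R.~Kleinberg, and S.~M. Weinberg.
Prophet inequalities with limited information.
In \emph{Proceedings of SODA}, 2014. arXiv:1307.3736.

\bibitem{B00}
F.~T. Bruss.
Sum the odds to one and stop.
\emph{Annals of Probability}, 28(3):1384--1391, 2000.

\bibitem{B03}
F.~T. Bruss.
A note on bounds for the odds theorem of optimal stopping.
\emph{Annals of Probability}, 31(4):1859--1861, 2003.

\bibitem{BL09}
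F.~T. Bruss and G.~Louchard.
The odds algorithm based on sequential updating and its performance.
\emph{Advances in Applied Probability}, 41(1):131--153, 2009.

\bibitem{DN03}
H.~A. David and H.~N. Nagaraja.
\emph{Order Statistics}. Wiley, third edition, 2003.

\bibitem{EHLM20}
H.~Esfandiari, M.~Hajiaghayi, B.~Lucier, and M.~Mitzenmacher.
Prophets, secretaries, and maximizing the probability of choosing the best.
In \emph{Proceedings of AISTATS}, 2020. arXiv:1910.03798.

\bibitem{HKS25}
T.~Harada, Y.~Kawase, and H.~Sumita.
Online algorithms for repeated optimal stopping: Balancing baseline guarantees and regret.
arXiv:2511.04484, 2025.

\bibitem{HK92}
T.~P. Hill and U.~Krengel.
A prophet inequality related to the secretary problem.
\emph{Contemporary Mathematics}, 125:209--215, 1992.

\bibitem{NV23}
P.~Nuti and J.~Vondr\'ak.
Secretary problems: The power of a single sample.
In \emph{Proceedings of SODA}, 2023.

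\bibitem{P26}
D.~Paindaveine.
Stopping on the last success with unknown odds: Asymptotic minimax optimality of the plug-in rule.
arXiv:2604.07183, 2026.

\bibitem{RWW20}
A.~Rubinstein, J.~Z. Wang, and S.~M. Weinberg.
Optimal single-choice prophet inequalities from samples.
In \emph{Proceedings of ITCS}, 2020. arXiv:1911.07945.

\bibitem{YK24}
T.~Yoshinaga and Y.~Kawase.
The last success problem with samples.
In \emph{Proceedings of ESA}, LIPIcs 308, article 105, 2024.
Section and theorem numbers refer to arXiv:2308.09356.
\end{thebibliography}
\end{document}
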